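# Beyond Newton Rounds: How Close Tame Real-Valued Messages Can Come to the Centralized MLE

Claude

*Autonomous unpublished manuscript*

*Matching bounds in curved exponential families for a scalar parameter, for one round, and for large fixed dimension*

## Abstract

A sample of size $N$ is split into $K\asymp N^\alpha$ blocks of size $m$, with $0\le\alpha<1$. In each of the rounds $t=0,\dots,q$, every worker sends $d_t$ real numbers to a coordinator. We ask how close the output can be to the centralized maximum likelihood estimator of a parameter of fixed dimension $p$. Our upper bounds hold in smooth, correctly specified models. Our lower bounds hold, on average over the parameter, in analytic curved exponential families with a bounded density and enough independent derivatives. They allow an arbitrary coordinator and any worker program that is *tame*, that is, given by a fixed o-minimal formula.

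For $p=1$ the bounds match for all budgets, and the optimal distance is
$$\big(N^{-1/2}m^{-d_0/2}\big)^{(d_1+1)\cdots(d_q+1)}.$$
They also match for one round with $d_0\ge p$ in every dimension, and over explicit ranges of budgets when $p$ is large relative to $q$. In particular, with the payload of a local estimate followed by $q\ge1$ Newton rounds, the optimal distance is $(\sqrt K/N)^{3^q}$ if $p=1$ and $N^{-(2^q-1)/2}(\sqrt K/N)^{2^q}$ if $p\ge2q^2$. In intermediate dimensions we give upper and lower bounds that need not match.

**Keywords:** distributed estimation, maximum likelihood, communication complexity, higher-order equivalence, o-minimality

**JEL Classification:** C13, C55, C63

## 1. Introduction

Let $\hat\theta$ be the maximum likelihood estimator (MLE) computed from all $N$ observations. Boucher (2026) approximates it by averaging local estimates corrected to order $r$ and then taking $q$ aggregated Newton steps. A worker sends $p$ numbers at first and $p+p(p+1)/2$ numbers in each later round. By his equation (14), the output $\tilde\theta$ satisfies
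$$\|\tilde\theta-\hat\theta\|=O_p\big((m^{-r}+e_N)^{2^q}\big),\qquad e_N=\sqrt K/N. \tag{1}$$
This yields his order–round frontier for first-order equivalence. He proves that frontier sharp for his construction, and gives no lower bound for other protocols.

First-order equivalence cannot measure the value of a message, because a large enough $r$ delivers it for any $\alpha<1$ with $p$ numbers. The informative quantity is the distance in (1). Is the remainder $e_N$ unavoidable? Is squaring the best use of a round? Are the Hessians needed? We answer these questions by optimizing over protocols, with communication counted in real numbers as in Boucher's paper.

**Contributions.**

1. *Lower bounds for all tame protocols* (Theorem 2). In sufficiently curved analytic exponential families, we bound the distance to $\hat\theta$ from below for every fixed dimension, number of rounds and sequence of budgets. Messages may be nonlinear, discontinuous, randomized and different across workers. The bounds hold with high probability under the model, on average over the parameter.

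2. *Protocols that attain them* (Theorem 1 and Corollary 1). In a smooth, correctly specified model, one local fit per worker is enough. In the families of item 1, the resulting rate is optimal for $p=1$, for one round, and for ranges of budgets in large fixed dimension.

3. *The value of a round and of curvature* (Table 1). In those families, $e_N$ is the optimal distance for one round of $p$ numbers. For $p=1$, a Newton payload cubes the error and a score alone squares it. For $p\ge2q^2$, the base 2 in (1) is optimal, and a round of $p$ numbers gains only a factor $N^{-1/2}$.

**What is not claimed.** We do not determine the optimal rate for every combination of $p$, $q$ and budgets. The upper bounds use correct specification, which (1) does not need. The lower bounds concern the distance to $\hat\theta$ and count real numbers rather than bits.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 describes the protocols, Section 5 states the theorems, and Section 6 discusses their scope. Appendices A and B contain the proofs.

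## 2. Related literature and positioning

**One-shot combination.** The closest statistical result is due to Liu and Ihler (2014). For curved exponential families and fixed $K$, they show that the best function of the local MLEs has mean squared distance of order $(K-1)/N^2$ from $\hat\theta$. The constant is given by the statistical curvature of Efron (1975). Their result has one round and a prescribed message. The idea that successive derivatives of the log-likelihood recover the information lost by the MLE goes back to Fisher (1925).

**Global corrections and lower bounds.** Huang and Huo (2019), Jordan et al. (2019), Fan et al. (2023) and Boucher (2026) analyse particular multi-round procedures. Salehkaleybar et al. (2021) prove lower bounds for one round of bit-limited messages. The multi-round bounds of Arjevani and Shamir (2015) restrict the operations that workers perform, and do not apply to randomly partitioned data.

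**Real-valued messages.** Abelson (1980) and Luo and Tsitsiklis (1991) count smooth real messages needed for exact computation. For approximation, continuity is too weak a restriction. Krieg et al. (2024) recover any vector of $\mathbb R^n$ to any precision from $\lceil\log_2n\rceil+1$ adaptive continuous measurements. This is why we require tameness.

**Optimal root-finding.** Interpolation with memory is classical (Traub, 1964; Kung and Traub, 1974), and Brent et al. (1973) bound the order of iterations with memory. Colbrook (2026) proved the Kung–Traub conjecture by an adversarial Wronskian argument and also treats grouped evaluations. Castro Marín (2026) treats function and Jacobian evaluations. Our scalar protocol uses the classical interpolation scheme, and for $p=1$ our Lemma 8(a) is a Wronskian estimate. We claim no novelty for these deterministic scalar mechanisms.

**Gap.** The root-finding bounds concern evaluations of one function and its derivatives. A worker knows its whole likelihood and can send a nonlinear summary, such as a maximizer or a jackknife. Its data are random, and the errors of many workers partly cancel. We know of no earlier multi-round lower bound that covers such real-valued messages and gives the exact dependence on $K$ and $m$.

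## 3. Environment, protocols and assumptions

### 3.1. Likelihood and blocks

The observations are i.i.d. with density $f(\cdot;\theta_0)$, where $\theta_0$ is interior to a closed ball $\Theta\subset\mathbb R^p$. There are $K\ge2$ blocks of size $m=N/K$, and $K\asymp N^\alpha$ for a fixed $\alpha\in[0,1)$. The case $\alpha=0$ is that of bounded $K$.

Write $L_k$ for the average log-likelihood of block $k$, $g_k=\nabla L_k$ for its score, and $\hat\theta_k$ for its maximizer over $\Theta$. The pooled score is $g=K^{-1}\sum_kg_k$. A function of $s$ variables has
$$\nu(s,j)=\binom{s+j}{j}-1$$
partial derivatives of orders $1,\dots,j$.

### 3.2. Assumptions

**Assumption 1 (Regular model).** The densities have a common support and $\log f(x;\cdot)$ is $C^\infty$ on $\Theta$. For all $j,a\ge1$,
$$\sup_{\vartheta\in\Theta}\mathbb E_\vartheta\sup_{\theta\in\Theta}\|\nabla^j\log f(X;\theta)\|^a<\infty .$$
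The Kullback–Leibler divergence satisfies $\mathrm{KL}(\vartheta,\theta)\ge c_*\|\vartheta-\theta\|^2$ on $\Theta^2$, for some $c_*>0$.

**Assumption 2 (Curvature of order $J$).** The model is
$$f(x;\theta)=\exp\{\langle T(x),\eta(\theta)\rangle-A(\theta)\},\qquad T(x)\in\mathbb R^n,$$
with respect to some base measure, and $T(X)$ has a bounded Lebesgue density for each $\theta$. The map $\eta$ is analytic and injective near $\Theta$, with values in the interior of the natural parameter space. At every $\theta\in\Theta$, the vectors $\partial^\beta\eta(\theta)$, $1\le|\beta|\le J$, are linearly independent.

Assumption 2 implies Assumption 1. An example is $X\sim\mathcal N(\eta(\theta),I_n)$, where $\eta$ lists the monomials of degrees $1,\dots,J$. For $p=1$ and $J=2$, the independence condition says that the statistical curvature is nonzero. Some such condition is necessary, since full exponential families allow exact pooling.

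### 3.3. Protocols

Fix $q$ and budgets $d_0,\dots,d_q$. Let $\Pi_{-1}$ be a random seed independent of the data, and let $\Pi_t$ consist of the seed and all messages of rounds $0,\dots,t$.

In round $t$, worker $k$ receives an instruction $w_{k,t}$ and replies with $d_t$ real numbers. The instruction is a real vector of fixed length and is an arbitrary measurable function of $(N,k,\Pi_{t-1})$. The output $\tilde\theta$ is an arbitrary measurable function of $(N,\Pi_q)$.

Under Assumption 2, let $T_k$ be the average of $T$ over block $k$. We call a protocol **tame** if its replies have the form
$$\Phi_t(T_k,w_{k,t})\in\mathbb R^{d_t},$$
where $\Phi_t$ does not depend on $N$ and is definable in the o-minimal structure $\mathbb R_{\mathrm{an,exp}}$ (van den Dries and Miller, 1994).

This class contains every program of fixed length built from arithmetic, comparisons, $\exp$, $\log$, analytic functions on compact boxes, differentiation, exact root-finding and exact optimization. It excludes the packing of many numbers into the digits of one. Earlier instructions and private random numbers can be included in $w_{k,t}$.

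Messages that use a fixed number $s$ of equal sub-blocks are covered too. Regard a block as $m/s$ observations from the $s$-fold product family, which again satisfies Assumption 2. Thus the lower bounds apply to Boucher's estimator for every fixed $(r,q)$.

## 4. Two protocols

Fix integers $\kappa_0,\dots,\kappa_q\ge1$ and define two sequences of rates:
$$\tau_0=\delta_0=N^{-1/2}m^{-\kappa_0/2},\qquad \tau_t=N^{-1/2}\tau_{t-1}^{\kappa_t},\qquad \delta_t=\delta_{t-1}^{\kappa_t+1}. \tag{2}$$
Then $\delta_t\le\tau_t$. Put $\bar g_\vartheta(\theta)=\mathbb E_\vartheta g_1(\theta)$ and $\Delta_k^\vartheta=g_k-\bar g_\vartheta$.

### 4.1. The first round and the update

In round 0, worker $k$ sends $\hat\theta_k$ and the derivatives of $L_k$ of orders $2,\dots,\kappa_0$ at $\hat\theta_k$. These are $\nu(p,\kappa_0)$ numbers. The coordinator takes $g_k(\hat\theta_k)$ to be zero. It computes a pilot by indirect inference (Gouriéroux et al., 1993):
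$$\check\theta\in\arg\min_{\vartheta\in\Theta}\Big\|\mathbb E_\vartheta\hat\theta_1-K^{-1}\sum_k\hat\theta_k\Big\|.$$
After round $t$ it forms a surrogate $G_t$ for $g$ and broadcasts
$$z_{t+1}\in\arg\min_{\theta\in\Theta}\big\{\|G_t(\theta)\|+\sqrt N\,a_t\|\theta-\check\theta\|\big\}, \tag{3}$$
where $a_t$ is the target rate. The output is $z_{q+1}$.

### 4.2. The Taylor protocol

Here $a_t=\tau_t$. In round $t\ge1$, worker $k$ sends the derivatives of $L_k$ of orders $1,\dots,\kappa_t$ at $z_t$. Let $\mathcal T_z^\kappa$ denote Taylor expansion of degree $\kappa-1$ at $z$, and put
$$R_{k,0}(\theta;\vartheta)=\big(\Delta_k^\vartheta-\mathcal T^{\kappa_0}_{\hat\theta_k}\Delta_k^\vartheta\big)(\theta),\qquad \bar R_0(\vartheta)=\mathbb E_\vartheta R_{1,0}(\vartheta;\vartheta).$$
The surrogates are
$$G_0=\bar g_{\check\theta}+\frac1K\sum_k\mathcal T^{\kappa_0}_{\hat\theta_k}\Delta_k^{\check\theta}+\bar R_0(\check\theta),\qquad G_t=\bar g_{\check\theta}+\mathcal T^{\kappa_t}_{z_t}(g-\bar g_{\check\theta})\quad(t\ge1).$$

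### 4.3. The interpolation protocol

Here $p=1$, $d_t=\kappa_t$ and $a_t=\delta_t$. After round $t$, the node list of worker $k$ consists of $\hat\theta_k$ repeated $d_0$ times, followed by $z_u$ repeated $d_u$ times for $u=1,\dots,t$. In round $t\ge1$, the worker sends the next $d_t$ Newton divided differences of $g_k$ along this list. When $z_t$ is a new point, this is equivalent to sending $g_k(z_t),\dots,g_k^{(d_t-1)}(z_t)$.

Let $\mathcal H_{k,t}$ be Hermite interpolation on the list, and let $\omega_t(\theta)=\prod_{u=1}^t(\theta-z_u)^{d_u}$. The interpolation error of $\Delta_k^\vartheta$ at $\theta$ equals $\omega_t(\theta)R_{k,t}$, where
$$R_{k,t}(\theta,z_1,\dots,z_t;\vartheta)=(\theta-\hat\theta_k)^{d_0}\,\Delta_k^\vartheta[\text{nodes},\theta]$$
and the bracket denotes a divided difference. With $\bar R_t(\vartheta)=\mathbb E_\vartheta R_{1,t}(\vartheta,\dots,\vartheta;\vartheta)$, set
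$$G_t=\bar g_{\check\theta}+\frac1K\sum_k\mathcal H_{k,t}\Delta_k^{\check\theta}+\bar R_t(\check\theta)\,\omega_t .$$

In both protocols, the term $\bar R_t$ centres the local remainders, so that averaging over workers gains a factor $K^{-1/2}$.

## 5. Main results: the frontier over all tame protocols

### 5.1. Upper and lower bounds

**Theorem 1 (Attainable rates).** *Let Assumption 1 hold and let $\theta_0$ be interior.*

*(a) The Taylor protocol uses $d_t=\nu(p,\kappa_t)$ numbers and satisfies $\|\tilde\theta-\hat\theta\|=O_p(\tau_q)$.*

*(b) For $p=1$, the interpolation protocol uses $d_t=\kappa_t$ numbers and satisfies $|\tilde\theta-\hat\theta|=O_p(\delta_q)$.*

*Under Assumption 2 both protocols are tame.*

Call a sequence $a_N$ a **barrier** for given budgets if, for every tame protocol with those budgets and every closed cube $U$ in the interior of $\Theta$,
$$\lim_{\gamma\downarrow0}\ \limsup_{N\to\infty}\int_U\mathbb P_{\theta_0}\big(\|\tilde\theta-\hat\theta\|\le\gamma a_N\big)\,d\theta_0=0. \tag{4}$$
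In that case no tame protocol has error $o_p(a_N)$ on a parameter set of positive measure. The integral excludes protocols that simply guess $\theta_0$.

**Theorem 2 (Barriers).** *Let Assumption 2 hold with $J$ so large that $J\ge1+\sum_t\kappa_t$ and $m^{-J/2}=O(\delta_q)$.*

*(a) If $d_t\le\nu(p,\kappa_t)$ for all $t$, then $\delta_q$ is a barrier.*

*(b) Suppose there are integers $p=s_{-1}\ge s_0\ge\dots\ge s_q\ge1$ with*
$$d_0+\dots+d_t<\nu(s_{t-1},\kappa_t+1)-\nu(s_t-1,\kappa_t+1),\qquad t=0,\dots,q. \tag{5}$$
*Then $\tau_q$ is a barrier.*

*Proof sketch.* The data consistent with a worker's messages form a manifold. Its tangent vectors are perturbations of the local log-likelihood that the coordinator cannot see. Suppose that unit perturbations of this kind can produce every leading Taylor term of low degree at $\hat\theta$, with size $c$.

The $K$ workers together then keep $\hat\theta$ at distance of order $\delta=cN^{-1/2}$ from any hypersurface that one worker can specify. A further $\nu(p,\kappa)$ numbers can push $c$ below order $c\delta^\kappa$ only near such a hypersurface. So $\delta$ becomes at best $\delta^{\kappa+1}$, which is (a).

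For (b), we count polynomials of degree $\kappa_t+1$ in the coordinates that are still uncertain. Under (5) they outnumber everything the worker has sent. Appendix B contains the full argument. □

### 5.2. The optimal rates

Call a rate **optimal** if it is a barrier and some tame protocol attains it at every interior $\theta_0$.

**Corollary 1.** *Let Assumption 2 hold with $J$ large enough in terms of $\alpha$ and the budgets.*

*(i) For $p=1$ and any positive budgets, the optimal rate is*
$$\big(N^{-1/2}m^{-d_0/2}\big)^{D},\qquad D=\prod_{t=1}^q(d_t+1).$$

*(ii) If all budgets equal $d$, and $\nu(p,\kappa)\le d<\nu(p,\kappa+1)/\binom{q+2}2$ for some $\kappa\ge1$, the optimal rate is*
$$N^{-(1+\kappa+\dots+\kappa^q)/2}\,m^{-\kappa^{q+1}/2}.$$
*For $q=0$ this covers every $p$ and every $d\ge p$.*

*(iii) For $d_0=p$ and $q\ge1$, the rates in Table 1 are optimal.*

**Table 1.** Optimal distance to $\hat\theta$ when $d_0=p$, with $e_N=\sqrt K/N$.

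| Numbers per worker in rounds $1,\dots,q$ | $p=1$ | $p\ge2q^2$ |
|---|---|---|
| $p$ (a score) | $e_N^{2^q}$ | $N^{-q/2}\,e_N$ |
| $p+p(p+1)/2$ (a score and a Hessian) | $e_N^{3^q}$ | $N^{-(2^q-1)/2}\,e_N^{2^q}$ |

Both entries of the second row are smaller than the bound (1) by a power of $N$, whatever $r$ is. The columns differ because old derivatives remain useful in dimension one. In large dimension there are too few of them to determine the next Taylor term.

Part (i) gives a necessary and sufficient order–round frontier. For $p=1$, some tame protocol achieves $N^{j/2}(\tilde\theta-\hat\theta)\to0$ in probability at every interior $\theta_0$ if and only if
$$D\,\{1+d_0(1-\alpha)\}>j .$$

### 5.3. What the theorems do not say

For general $p$ and budgets $d_t=\nu(p,\kappa_t)$, the theorems place the best rate between $\delta_q$ and $\tau_q$. The ratio of the two exponents of $N$ tends to one when $q$ and $\alpha$ are fixed and $\min_t\kappa_t\to\infty$. The exact exponent remains open in cases such as $p=2$ with many Newton rounds.

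## 6. Discussion and limitations

**Models.** Theorem 2 is proved for curved exponential families. It therefore limits any method that is meant for all regular models and is tame on these families. It is not a statement about an individual model outside Assumption 2, such as logistic regression with continuous covariates.

**Specification.** The coordinator evaluates expectations under a fully specified law. This replaces the additional fits of the split-sample jackknife. Under misspecification the optimal rates may be slower.

**Constants and precision.** Constants depend on the model, $p$, $q$ and the budgets. In (4), the speed of convergence as $\gamma\downarrow0$ also depends on the worker program. We assume exact arithmetic and make no claim about running time or finite-sample ranking.

## 7. Conclusion

For tame protocols in sufficiently curved families, the value of a synchronization round depends on the dimension. With a scalar parameter, each round of $d$ numbers after the first multiplies the exponent of accuracy by exactly $d+1$. With $p\ge2q^2$ and Newton payloads, the optimal error is squared and multiplied by $N^{-1/2}$ in each round. In both cases one local fit per worker attains the optimal rate.

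# Appendices

## A. Proofs of the upper bounds

By Rosenthal's inequality and Sobolev embedding, $\|\Delta_k^\vartheta\|_{C^j(\Theta)}$ has $L^a(\mathbb P_\vartheta)$ norm $O(m^{-1/2})$ for all $j$ and $a$, uniformly in $\vartheta$. Since $L_k(\hat\theta_k)\ge L_k(\vartheta)$, the divergence condition gives $c_*\|\hat\theta_k-\vartheta\|\le\|\Delta_k^\vartheta\|_{C^0}$. So the same moment bounds hold for $\hat\theta_k-\vartheta$. For the pooled sample they hold with $N$ in place of $m$.

Because $K$ is bounded by a power of $m$, the estimators $\hat\theta,\hat\theta_1,\dots,\hat\theta_K$ are all interior with probability tending to one. On that event the coordinator's surrogates are those of Section 4.

For a statistic $Y$ of block 1 with bounded second moments, Fubini's theorem gives, with $\vartheta_u=\theta_0+u(\vartheta-\theta_0)$,
$$\mathbb E_\vartheta Y-\mathbb E_{\theta_0}Y=m\int_0^1\mathbb E_{\vartheta_u}\big[Yg_1(\vartheta_u)^\top\big]\,du\;(\vartheta-\theta_0). \tag{6}$$

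**Lemma 1 (Pilot).** $\check\theta=\theta_0+O_p(N^{-1/2})$.

*Proof.* Let $b(\vartheta)=\mathbb E_\vartheta\hat\theta_1$, and let $I(\vartheta)$ be the Fisher information. Expanding the score equation gives $\hat\theta_1-\vartheta=I(\vartheta)^{-1}g_1(\vartheta)+O_{L^2}(1/m)$, uniformly in a fixed ball around $\theta_0$. Hence $m\,\mathbb E_\vartheta[\hat\theta_1g_1(\vartheta)^\top]$ tends to the identity uniformly there. By (6), $\|b(\vartheta)-b(\theta_0)\|\ge\frac12\|\vartheta-\theta_0\|$ in that ball for large $m$.

By the definition of $\check\theta$,
$$\|b(\check\theta)-b(\theta_0)\|\le2\Big\|K^{-1}\sum_k\hat\theta_k-b(\theta_0)\Big\|=O_p(N^{-1/2}).$$
Finally $\sup_\vartheta\|b(\vartheta)-\vartheta\|\to0$, so $\check\theta$ lies in the ball with probability tending to one. □

**Lemma 2 (Centred remainders).** *Let $R_k$ be any of the remainders $R_{k,t}$ of Section 4, and let $\bar R$ be the corresponding $\bar R_t$. If every entry of the random argument $v=(\theta,z_1,\dots,z_t)$ is $\theta_0+O_p(N^{-1/2})$, then*
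$$K^{-1}\sum_kR_k(v;\check\theta)-\bar R(\check\theta)=O_p(\delta_0).$$

*Proof.* By Taylor's formula or the Hermite–Genocchi formula, $R_k$ is a product of two factors. One is $(\theta-\hat\theta_k)^{\otimes\kappa_0}$. The other is the integral of a derivative of $\Delta_k^\vartheta$ of fixed order $j$, against a fixed finite measure, over convex combinations of $\hat\theta_k$ and the entries of $v$.

Fix $C_1$ and let $\epsilon=C_1N^{-1/2}$. Put $R_k^0=R_k(\theta_0,\dots,\theta_0;\theta_0)$ and
$$Y_k=m^{-1/2}+\|\hat\theta_k-\theta_0\|+\|\Delta_k^{\theta_0}\|_{C^{j+1}}.$$
By (6) for a single observation, $\vartheta\mapsto\bar g_\vartheta$ is Lipschitz in $C^{j+1}$. Thus every $L^a(\mathbb P_\vartheta)$ norm of $Y_k$ is $O(m^{-1/2})$ when $\|\vartheta-\theta_0\|\le\epsilon$. If $\vartheta$ and the entries of $v$ are within $\epsilon$ of $\theta_0$, the product form gives
$$\|R_k^0\|\le CY_k^{\kappa_0+1},\qquad\|R_k(v;\vartheta)-R_k^0\|\le C\epsilon(1+Y_k)Y_k^{\kappa_0}. \tag{7}$$

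By the second bound, replacing $R_k(v;\vartheta)$ by $R_k^0$ changes the average by $O_p(\delta_0)$, uniformly in such $(v,\vartheta)$. The $R_k^0$ are i.i.d. with mean $\bar R(\theta_0)$, so their average differs from that mean by $O_p(K^{-1/2}m^{-(\kappa_0+1)/2})=O_p(\delta_0)$. Lastly, (6), (7) and the Cauchy–Schwarz inequality give
$$\|\bar R(\vartheta)-\bar R(\theta_0)\|\le C\epsilon m^{-\kappa_0/2}+\|\mathbb E_\vartheta R_1^0-\mathbb E_{\theta_0}R_1^0\|=O(\delta_0).$$
Since $C_1$ is arbitrary, Lemma 1 completes the proof. □

**Lemma 3 (Update).** *Suppose that every random sequence $\theta=\theta_0+O_p(N^{-1/2})$ in $\Theta$ satisfies*
$$\|(g-G_t)(\theta)\|\le O_p(a_t)+o_p(1)\|\theta-\hat\theta\|. \tag{8}$$
*Then $z_{t+1}=\hat\theta+O_p(a_t)$.*

*Proof.* The objective in (3) is $O_p(a_t)$ at $\hat\theta$. Therefore $G_t(z_{t+1})=O_p(a_t)$ and $z_{t+1}=\check\theta+O_p(N^{-1/2})$. Near $\theta_0$, the matrix $\nabla g$ is uniformly close to $-I(\theta_0)$ with probability tending to one. So
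$$\|z_{t+1}-\hat\theta\|\le C\|g(z_{t+1})\|\le O_p(a_t)+o_p(1)\|z_{t+1}-\hat\theta\|.\qquad\square$$

**Proof of Theorem 1.** We verify (8) by induction on $t$. For $t=0$ it is Lemma 2.

(a) We have $\|g-\bar g_{\check\theta}\|_{C^{\kappa_t}}=O_p(N^{-1/2})$. Hence $\|(g-G_t)(\theta)\|\le O_p(N^{-1/2})\|\theta-z_t\|^{\kappa_t}$. Since $z_t=\hat\theta+O_p(\tau_{t-1})$, this gives (8).

(b) By Lemma 2, $(g-G_t)(\theta)=\omega_t(\theta)\,O_p(\delta_0)$. Also $|\omega_t(\theta)|\le|\omega_t(\hat\theta)|+C|\theta-\hat\theta|$. By induction,
$$\delta_0|\omega_t(\hat\theta)|=O_p\Big(\delta_0\prod_{u=1}^t\delta_{u-1}^{d_u}\Big)=O_p(\delta_t).$$

Under Assumption 2, the lexicographically least maximizer of $L_k$ is a definable function of $T_k$. Derivatives and divided differences are affine in $T_k$ and analytic in the nodes. So both protocols are tame. □

## B. Proofs of the lower bounds

Take $\theta_0$ uniform on $U$, independently of the seed. For $Y\ge0$, write $Y\succeq a_N$ if
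$$\lim_{\gamma\downarrow0}\limsup_N\mathbb P(Y\le\gamma a_N)=0 .$$
A *family* is a definable family of sets or functions, indexed by a real vector and independent of $N$. All estimates below are uniform in the worker index and in the measurable rule that selects a member of a given family. We write $\sigma_s$ for the $s$-th largest singular value.

### B.1. Facts about definable families

The following facts hold with constants depending only on the family. For (O1), see van den Dries (1998, Chapters 3, 4 and 7). For (O2), see Yomdin and Comte (2004, Chapter 5).

**(O1)** A definable function is $C^2$ off a nowhere dense definable set. Boundaries of definable sets are nowhere dense. A member of a family of sets meets any line in boundedly many intervals and points.

**(O2)** The $\gamma$-neighbourhood of a nowhere dense member of a family meets any unit cube in volume at most $C\gamma$.

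We use two consequences.

**(O3)** For $u$ in a family, the set $\{|u|\le a,\ \|\nabla u\|\ge b\}$ meets any unit cube of $\mathbb R^s$ in volume at most $Ca/b$.

Indeed, on a line parallel to axis $i$, the set where $|u|\le a$ and $\pm\partial_iu\ge b/\sqrt s$ has boundedly many components. Each has length at most $2a\sqrt s/b$.

**(O4)** Let $\Psi$ be a $C^1$ map from a submanifold of Euclidean space to $\mathbb R^s$, and let $Z\neq\emptyset$ be nowhere dense. If $u=\operatorname{dist}(\Psi,Z)$ is $C^1$ near a point, then $\|\nabla u\|\ge\sigma_s(D\Psi)$ there.

To see this, we may assume that $\Psi$ is a submersion. Then $\operatorname{dist}(\cdot,Z)$ is $C^1$ near the image point. Its gradient has norm one off $\bar Z$, and hence on a whole neighbourhood.

### B.2. What one worker leaves hidden

**Lemma 4 (Adaptive fibres).** *Let $\xi$ be uniform on $[0,1]^s$. For $j=1,\dots,d$, let $\mu_j=\phi_j(\xi)$, where the real function $\phi_j$ is selected from a family using $\mu_1,\dots,\mu_{j-1}$. Let $u$ be selected from a family using $\mu_1,\dots,\mu_d$. With the selected functions held fixed, put*
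$$F_j=\{x:\phi_i(x)=\mu_i\text{ for all }i\le j\}.$$
*Almost surely, near $\xi$, each $F_j$ is a $C^1$ manifold of codimension at most one in $F_{j-1}$, and $u|_{F_d}$ is $C^1$. For all $b>0$,*
$$\mathbb P\big(|u(\xi)|\le\gamma b,\ \|\nabla(u|_{F_d})(\xi)\|\ge b\big)\le\psi(\gamma),$$
*where $\psi$ depends only on $s$, $d$ and the families, and $\psi(\gamma)\to0$ as $\gamma\downarrow0$.*

*Proof.* We use induction on $d$, for all $s$ and all families. The case $s=0$ is trivial, and the case $d=0$ follows from (O1)–(O3). Let $\phi=\phi_1$, which is not random, and fix $\epsilon>0$.

*Step 1: charts.* We cover all but volume $\epsilon$ of the cube by the images of at most $C_\epsilon$ charts $\chi$ with the following properties. Each $\chi$ belongs to a fixed family and is a $C^1$ diffeomorphism from $(0,1)^s$ onto its image, with $\|D\chi\|,\|D\chi^{-1}\|\le C_\epsilon$. The function $\phi\circ\chi$ is either constant or an injective function of the first coordinate.

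Up to a nowhere dense set, the cube is a union of open definable sets $O_0,\dots,O_s$ on which $\phi$ is $C^2$. Here $\nabla\phi=0$ on $O_0$, and $|\partial_i\phi|=\max_j|\partial_j\phi|>0$ on $O_i$ for $i\ge1$. On $O_i$ the slopes $\partial_j\phi/\partial_i\phi$ are bounded by one. By (O3), after removing volume $C/\Lambda$ from these sets, their gradients are bounded by $\Lambda$.

Apply (O2) to the boundaries of the remaining sets. Apart from a further volume $Ch$, the cube is covered by grid cubes $Q$ of side $h$ whose concentric dilates of side $4sh$ lie in a single one of them. Choose $\Lambda$ and $h$ so that the total loss is at most $\epsilon$.

In $O_0$ use an affine chart. Otherwise suppose that $i=1$ and that $Q$ is centred at the origin. For $|y_1|<sh$ and $\|y'\|_\infty<h/2$, put $\chi(y_1,y')=(x_1,y')$, where $x_1$ solves $\phi(x_1,y')=\phi(y_1,0)$. The level sets are graphs with slopes at most one. So $\chi$ is well defined within the dilate, and its image contains the interior of $Q$. Gronwall's inequality gives $e^{-s\Lambda h}\le\partial x_1/\partial y_1\le e^{s\Lambda h}$. Rescaling the domain gives the required chart.

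*Step 2: induction.* On the image of a chart, $y=\chi^{-1}(\xi)$ has density at most $C_\epsilon^s$. In the nonconstant case, fix $y_1$. This fixes $\mu_1$, and near $\xi$ the set $F_1$ is the image of the slice. On that slice, the remaining $d-1$ messages satisfy the hypotheses of the lemma. In the constant case they do so on the whole chart.

By induction and Fubini's theorem, the regularity statements hold almost everywhere on each chart. The probability in question is at most $\epsilon+C'_\epsilon\psi'(C_\epsilon\gamma)$, where $\psi'$ comes from the induction hypothesis. Let $\gamma\downarrow0$ and then $\epsilon\downarrow0$. □

Put $\xi_k=\sqrt m\,(T_k-\mathbb E_{\theta_0}T)$. For each $\theta_0$ these vectors are tight. Their densities are bounded uniformly in $m$, because normalized sums of i.i.d. vectors with bounded density and finite variance have uniformly convergent densities (Bhattacharya and Ranga Rao, 1976, Theorem 19.1).

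Condition on $\theta_0$, the seed and the data of all other workers. The instructions to worker $k$ are then functions of its own earlier messages. So Lemma 4 applies on every unit cube.

Let $W_{k,t}$ be the tangent space at $\xi_k$ of the fibre after round $t$, with $W_{k,-1}=\mathbb R^n$. It has codimension at most $d_t$ in $W_{k,t-1}$, and it is a function of $(\Pi_{t-1},T_k)$.

Let $u$ be selected from a family using $\theta_0$, $\Pi_t$, the other workers' data and independent randomness. Summing over the unit cubes of a large box and integrating over $\theta_0$, we obtain
$$\mathbb P\big(|u(\xi_k)|\le\gamma b,\ \|Du(\xi_k)|_{W_{k,t}}\|\ge b\big)\le\psi_1(\gamma). \tag{9}$$
The derivative is taken along the fibre. By tightness and dominated convergence, $\psi_1(\gamma)\to0$ as $\gamma\downarrow0$, and $\psi_1$ does not depend on $N$, $k$ or the deterministic number $b$.

**From hidden directions to polynomials.** Let $\bar T=K^{-1}\sum_kT_k$, and let $M(x)$ be the lexicographically least maximizer of $\langle x,\eta\rangle-A$ on $\Theta$. The map $M$ is definable. On a fixed neighbourhood of $\{\mathbb E_\theta T:\theta\in U\}$, the maximizer is unique and $M$ is analytic. With probability tending to one, $\hat\theta=M(\bar T)$ and
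$$DM(\bar T)\,v=-\nabla g(\hat\theta)^{-1}\,\nabla\langle v,\eta\rangle(\hat\theta). \tag{10}$$

Let $\mathcal P_j$ be the space of polynomials on $\mathbb R^p$ of degree at most $j$, modulo constants, with the Euclidean coefficient norm. Put $J_0=1+\sum_t\kappa_t$.

By Assumption 2 there are linear maps $E_\vartheta:\mathcal P_{J_0}\to\mathbb R^n$, continuous in $\vartheta\in\Theta$, such that $\langle E_\vartheta P,\eta\rangle$ and $P$ have the same derivatives of orders $1,\dots,J$ at $\vartheta$. Define
$$V_{k,t}=\{P\in\mathcal P_{J_0}:E_{M(T_k)}P\in W_{k,t}\}.$$
Then $V_{k,-1}=\mathcal P_{J_0}$. The space $V_{k,t}$ has codimension at most $d_t$ in $V_{k,t-1}$ and is a function of $(\Pi_{t-1},T_k)$.

Write $\sigma_s(V,\theta)$ for the $s$-th singular value of the map $P\mapsto\nabla P(\theta)$ on $V$. Since $\hat\theta-M(T_k)=O_p(m^{-1/2})$, the gradients of $P$ and $\langle E_{M(T_k)}P,\eta\rangle$ at $\hat\theta$ differ by $O_p(m^{-J/2})\|P\|$. So if $m^{-J/2}=o(c)$, then (10) gives
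$$\sigma_s(V_{k,t},\hat\theta)\succeq c\quad\Longrightarrow\quad\sigma_s\big(DM(\bar T)|_{W_{k,t}}\big)\succeq c. \tag{11}$$

### B.3. The centralized estimator avoids hypersurfaces

**Lemma 5 (Anti-concentration).** *Let $c=c_N\le1$ satisfy $m^{-J/2}=o(c)$, and suppose that $\sigma_s(V_{l,t},\hat\theta)\succeq c$ uniformly in $l$. For each coordinate projection $\pi:\mathbb R^p\to\mathbb R^s$, let $Z_\pi$ be a nowhere dense set selected from a family using $(\Pi_t,T_k)$. Then*
$$\max_\pi\operatorname{dist}(\pi\hat\theta,Z_\pi)\succeq cN^{-1/2}.$$

*Proof.* Let $l$ be uniform among the workers other than $k$, independently of everything else. By the Cauchy–Binet formula, on any $s$-dimensional subspace of $\mathbb R^p$ some $\pi$ has least singular value at least $\binom ps^{-1/2}$. By (11), and after changing $c$ by a constant factor, it suffices to show for each $\pi$ that
$$\mathcal E=\big\{\operatorname{dist}(\pi M(\bar T),Z_\pi)\le\gamma cN^{-1/2},\ \ \sigma_s\big(\pi DM(\bar T)|_{W_{l,t}}\big)\ge c\big\}$$
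satisfies $\lim_{\gamma\downarrow0}\limsup_N\mathbb P(\mathcal E)=0$.

If $K$ is bounded, apply (9) and (O4) to $\operatorname{dist}(\pi M(\bar T),Z_\pi)$ as a function of $\xi_l$. The derivative of $\bar T$ in $\xi_l$ is $(K\sqrt m)^{-1}\asymp N^{-1/2}$ times the identity, so the claim follows.

Now let $\alpha>0$, and put $\mathcal G=\sigma(\theta_0,\Pi_t,T_k)$. Given the past, each message is a function of one worker's data. Hence the $\xi_i$, $i\ne k$, are independent given $\mathcal G$. Generate conditionally independent copies $\xi_i'$ from $\mathcal G$ and fresh randomness, and put $b_i=(\xi_i-\xi_i')/2$.

*Step 1: an ellipsoid adapted to the hidden variation.* We remove outliers iteratively, as in Dunagan and Vempala (2004). Let $\epsilon=c/N$ and $\mathcal C_0=\{b:\|b\|\le N\}$. Define
$$\Sigma_j=\epsilon^2I_n+\sum_{i\ne k}\mathbb E\big[b_ib_i^\top\mathbf 1\{b_i\in\mathcal C_j\}\mid\mathcal G\big],\qquad \mathcal C_{j+1}=\{b\in\mathcal C_j:b^\top\Sigma_j^{-1}b\le K^{-1/2}\}.$$
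These matrices decrease and lie between $\epsilon^2I_n$ and $2N^3I_n$. So the first $j$ with $\det\Sigma_{j+1}\ge\frac12\det\Sigma_j$ is $O(\log N)$.

For that $j$, put $\Sigma=\Sigma_{j+1}$ and $\mathcal C=\mathcal C_{j+1}$. Both are $\mathcal G$-measurable. The matrix $\Sigma-\frac12\Sigma_j$ is positive semidefinite, so $b^\top\Sigma^{-1}b\le2K^{-1/2}$ on $\mathcal C$.

By Markov's inequality, each iteration discards at most $n\sqrt K$ of the $b_i$ in conditional expectation. Therefore
$$\mathbb P(b_l\notin\mathcal C)=o(1)+O(K^{-1/2}\log N)\to0.$$
Also $\sum_i\mathbb E[b_i^\top\Sigma^{-1}b_i\mathbf 1\{b_i\in\mathcal C\}]\le n$. It follows that $\|\Sigma^{-1/2}b_l\|=O_p(K^{-1/2})$. Applying (9) to each coordinate of $x\mapsto\Sigma^{-1/2}(x-\xi_l')$ gives
$$\big\|\Sigma^{-1/2}|_{W_{l,t}}\big\|=O_p(K^{-1/2}). \tag{12}$$

*Step 2: a conditional Gaussian limit.* Let $\mathcal G'$ be generated by $\mathcal G$, the unordered pairs $\{\xi_i,\xi_i'\}$, and those $\xi_i$ with $b_i\notin\mathcal C$. The set $\mathcal C$ is symmetric, so given $\mathcal G'$ the remaining $b_i$ have independent uniform signs. With an independent $\zeta\sim\mathcal N(0,I_n)$, put
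$$Y=\Sigma^{-1/2}\Big(\epsilon\zeta+\sum_{i\neq k}b_i\mathbf 1\{b_i\in\mathcal C\}\Big).$$
The matrix $\operatorname{Cov}(Y\mid\mathcal G')$ has mean $I_n$ given $\mathcal G$, and its mean squared Frobenius distance from $I_n$ is at most $2nK^{-1/2}$. The non-Gaussian summands have squared norm at most $2K^{-1/2}$.

By Lindeberg's theorem, the law of $Y$ given $\mathcal G'$ tends to $\mathcal N(0,I_n)$ in Prokhorov distance, in probability. By (O2) applied to boundaries, this convergence is uniform over any family of sets.

*Step 3: conclusion.* Put $T^*=\bar T+\epsilon\zeta/(K\sqrt m)$. Then $T^*=x_0+\Sigma^{1/2}Y/(K\sqrt m)$, where $x_0$ is $\mathcal G'$-measurable. Replacing $\bar T$ by $T^*$ changes $M$ by $o_p(cN^{-1/2})$ and $DM$ by $o_p(c)$.

Let $\Psi(y)=\pi M\big(x_0+\Sigma^{1/2}y/(K\sqrt m)\big)$. For any matrix $B$ and subspace $W$,
$$\sigma_s(B|_W)\le\sigma_s(B\Sigma^{1/2})\,\big\|\Sigma^{-1/2}|_W\big\|.$$
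So by (12), outside an event whose limiting probability tends to zero with $\gamma'$, the event $\mathcal E$ implies
$$\operatorname{dist}(\Psi(Y),Z_\pi)\le2\gamma cN^{-1/2},\qquad\sigma_s(D\Psi(Y))\ge\gamma'cN^{-1/2}.$$
The set of values of $Y$ satisfying these inequalities is a $\mathcal G'$-measurable member of a family. By (O3) and (O4), its Gaussian measure is at most $C\gamma/\gamma'$. Apply Step 2, let $\gamma\downarrow0$, and then let $\gamma'\downarrow0$. □

**Lemma 6 (Before the first round).** *If a nowhere dense $Z\subset\mathbb R^p$ is selected from a family using the seed and $T_k$, then $\operatorname{dist}(\hat\theta,Z)\succeq m^{-1/2}$.*

*Proof.* For bounded $K$, this is Lemma 5 with $t=-1$, $s=p$ and $c=1$.

Otherwise $\hat\theta-\theta_0=o_p(m^{-1/2})$, so it suffices to treat $\theta_0$. Divide $U$ into congruent cubes of side $\asymp m^{-1/2}$. If block $k$ were drawn at the centre of the cube containing $\theta_0$, then (O2), after rescaling, would give
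$$\mathbb P\big(\operatorname{dist}(\theta_0,Z)\le\gamma m^{-1/2}\big)\le C\gamma .$$
In an exponential family, the likelihood ratio of $m$ observations between parameters $O(m^{-1/2})$ apart has bounded second moment. By the Cauchy–Schwarz inequality, the true probability is at most $C\sqrt\gamma$. □

### B.4. Spaces of polynomials

**Lemma 7 (Generic rank).**

*(a) Let $V\subset\mathcal P_{j+\kappa}$ have codimension at most $\nu(p,\kappa)$. For $y$ in a dense open set, the map $V\to\mathcal P_j$ that takes the Taylor expansion of degree $j$ at $y$ is onto.*

*(b) Let $V$ be a space of polynomials on $\mathbb R^s$ of degree at most $\kappa+1$, modulo constants. If $\dim V>\nu(s'-1,\kappa+1)$, then $\sigma_{s'}(V,y)>0$ on a dense open set.*

*Proof.* In both parts the minors of the map are polynomials in $y$, so the maximal rank is attained on a dense open set.

(a) Suppose the map is never onto. On some open set of constant rank there are smooth functions $a_\beta$, $1\le|\beta|\le j$, not all zero, with
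$$\sum_\beta a_\beta(y)\,\partial^\beta P(y)=0\qquad\text{for all }P\in V.$$
Let $j'$ be the highest order that occurs. Choose $y_0$ at which the form $h(\zeta)=\sum_{|\beta|=j'}a_\beta(y_0)\zeta^\beta$ is nonzero.

Apply $\partial_y^{\beta'}$ to the identity at $y_0$, for every $|\beta'|\le\kappa$. This yields $\nu(p,\kappa)+1$ functionals that annihilate $V$. They are differential operators at $y_0$ of order at most $j+\kappa$, without constant term, and their leading symbols are $\zeta^{\beta'}h(\zeta)$. They are therefore linearly independent on $\mathcal P_{j+\kappa}$. This contradicts the bound on the codimension.

(b) Let $s''$ be the maximal rank. A basis of $V$ defines a map of constant rank $s''$ near some point. An $s''$-dimensional affine subspace transversal to the fibre at that point meets all nearby fibres. So an element of $V$ that is constant on this subspace is locally constant, and hence is zero in $V$. Thus $\dim V\le\nu(s'',\kappa+1)$, which forces $s''\ge s'$. □

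For $V\subset\mathcal P_{J_0}$, let $\lambda_j(V,\theta)$ be the largest $c\ge0$ with the following property. For each $\beta$ with $1\le|\beta|\le j$, some $P\in V$ with $\|P\|\le1$ satisfies
$$P(\theta+y)-P(\theta)=c\,y^\beta+O(\|y\|^{|\beta|+1}).$$
For $j\ge1$ we have $\sigma_p(V,\theta)\ge\lambda_j(V,\theta)/\sqrt p$. Both $\lambda_j$ and $\sigma_s$ are semialgebraic functions of $\theta$ and of the orthogonal projector onto $V$.

**Lemma 8 (Quantitative form).** *There is a constant $C_0$, depending only on $p$, $J_0$ and $\Theta$, for which the following hold when all degrees are at most $J_0$.*

*(a) Let $V'\subset V$ have codimension at most $\nu(p,\kappa)$. Suppose that $\theta\in\Theta$ and $\lambda_{j+\kappa}(V,\theta)\ge c$, where $0<c\le1$. If $0<\rho\le c/C_0$, then some $\theta'$ within $\rho$ of $\theta$ satisfies*
$$\lambda_j(V',\theta')\ge c\rho^\kappa/C_0 .$$

*(b) Let $V$ be as in Lemma 7(b), let $z$ lie in a coordinate projection of $\Theta$ to $\mathbb R^s$, and let $0<\rho\le1$. Then some $z'$ within $\rho$ of $z$ satisfies $\sigma_{s'}(V,z')\ge\rho^\kappa/C_0$.*

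*Proof.* (a) Choose $P_\beta\in V$ of norm at most one with leading terms $cy^\beta$ at $\theta$. Define a linear map $S:\mathcal P_{j+\kappa}\to V$ by $Sy^\beta=P_\beta/(c\rho^{|\beta|})$. Then
$$\|SQ\|\le\frac{C\|Q\|}{c\rho^{\deg Q}},\qquad\big\|(SQ)(\theta+\rho\,\cdot)-Q\big\|\le\frac{C\rho}{c}\|Q\|. \tag{13}$$

For $1\le i\le j$, the space $V_i=\{Q\in\mathcal P_{i+\kappa}:SQ\in V'\}$ has codimension at most $\nu(p,\kappa)$. By Lemma 7(a), all the Taylor maps $V_i\to\mathcal P_i$ are onto at some common point $y$ of the unit ball.

Consider the least of the singular values $\sigma_{\dim\mathcal P_i}$ of these maps, maximized over $y$ in the closed unit ball. It is a positive continuous function of $(V_1,\dots,V_j)$, which ranges over a finite union of products of Grassmannians. By compactness it is at least $1/C$. Fix a maximizing $y$.

For $C_0$ large, the second bound in (13) shows that these singular values remain at least $1/(2C)$ when $Q$ is replaced by $(SQ)(\theta+\rho\,\cdot)$.

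Put $\theta'=\theta+\rho y$. For each $\beta$ with $|\beta|=i\le j$, there is then $Q\in V_i$ with $\|Q\|\le2C$ and
$$(SQ)(\theta'+\rho x)=\text{const}+x^\beta+O(\|x\|^{i+1}).$$
The polynomial $\rho^iSQ$ lies in $V'$, and its leading term at $\theta'$ is the monomial of exponent $\beta$. By (13) its norm is at most $C'/(c\rho^\kappa)$, which proves (a).

(b) Rescale by $Q(y)=P(z+\rho y)$. By Lemma 7(b) and the same compactness argument, the rescaled space has $\sigma_{s'}\ge1/C$ at some $y$ in the unit ball. Now use $\|P\|\le C\rho^{-\kappa-1}\|Q\|$ and $\nabla P(z+\rho y)=\nabla Q(y)/\rho$. □

### B.5. Induction over rounds

**Proof of Theorem 2(a).** Put $j_t=1+\sum_{u>t}\kappa_u$, $\delta_{-1}=m^{-1/2}$, $c_{-1}=1$ and $c_t=c_{t-1}\delta_{t-1}^{\kappa_t}$. By (2), $\delta_t=c_tN^{-1/2}$ for $t\ge0$. In particular $m^{-J/2}=o(c_t)$ for all $t$. We show that
$$\lambda_{j_t}(V_{k,t},\hat\theta)\succeq c_t\qquad\text{uniformly in }k. \tag{14}$$

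For $t=-1$ this is clear, since $V_{k,-1}=\mathcal P_{J_0}$. Assume it for $t-1$. For $\gamma\in(0,1)$, let
$$B=\{\theta\in\mathbb R^p:\lambda_{j_t}(V_{k,t},\theta)<\gamma^{1+\kappa_t}c_t/C_0\}.$$
Its boundary is nowhere dense and is selected from a fixed family using $(\Pi_{t-1},T_k)$.

Suppose that $\lambda_{j_{t-1}}(V_{k,t-1},\hat\theta)\ge\gamma c_{t-1}$. Apply Lemma 8(a) with $c=\gamma c_{t-1}$ and $\rho=\gamma\delta_{t-1}$. This is allowed for large $N$, since $\rho/c\le m^{-1/2}$. It gives a point outside $B$ within $\gamma\delta_{t-1}$ of $\hat\theta$. Hence
$$\mathbb P(\hat\theta\in B)\le\mathbb P\big(\lambda_{j_{t-1}}(V_{k,t-1},\hat\theta)<\gamma c_{t-1}\big)+\mathbb P\big(\operatorname{dist}(\hat\theta,\partial B)\le\gamma\delta_{t-1}\big).$$

Let $N\to\infty$ and then $\gamma\downarrow0$. The first term vanishes by the induction hypothesis. The second vanishes by Lemma 6 if $t=0$, and by Lemma 5 with $s=p$ if $t\ge1$. This proves (14).

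Finally apply Lemma 5 with $t=q$, $s=p$ and $Z=\{\tilde\theta\}$. It gives $\|\tilde\theta-\hat\theta\|\succeq\delta_q$. □

**Proof of Theorem 2(b).** Put $\tau_{-1}=m^{-1/2}$ and $c_t=\tau_{t-1}^{\kappa_t}$, so that $\tau_t=c_tN^{-1/2}$. Since $\delta_q\le\tau_q$, again $m^{-J/2}=o(c_t)$. We show by induction on $t\ge0$ that
$$\sigma_{s_t}(V_{k,t},\hat\theta)\succeq c_t\qquad\text{uniformly in }k. \tag{15}$$

For a coordinate projection $\pi$ of rank $s_{t-1}$, let $V^\pi$ consist of the polynomials $P$ on $\mathbb R^{s_{t-1}}$ of degree at most $\kappa_t+1$ with $P\circ\pi\in V_{k,t}$. Its codimension is at most $d_0+\dots+d_t$. By (5), its dimension exceeds $\nu(s_t-1,\kappa_t+1)$. Put
$$B_\pi=\{z:\sigma_{s_t}(V^\pi,z)<\gamma^{\kappa_t}c_t/C_0\}.$$
These sets are selected from a fixed family using $(\Pi_{t-1},T_k)$.

If $\sigma_{s_t}(V_{k,t},\hat\theta)<\gamma^{\kappa_t}c_t/C_0$, then $\pi\hat\theta\in B_\pi$ for every $\pi$. Lemma 8(b), with $\rho=\gamma\tau_{t-1}$, then gives
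$$\max_\pi\operatorname{dist}(\pi\hat\theta,\partial B_\pi)\le\gamma\tau_{t-1}.$$
The probability of this event vanishes as $N\to\infty$ and then $\gamma\downarrow0$. For $t=0$ this is Lemma 6, because $s_{-1}=p$. For $t\ge1$ it is Lemma 5 together with (15) for $t-1$. This proves (15).

Lemma 5 with $t=q$, $s=s_q$ and $Z_\pi=\{\pi\tilde\theta\}$ now gives $\|\tilde\theta-\hat\theta\|\succeq\tau_q$. □

**Proof of Corollary 1.** Since $\nu(1,\kappa)=\kappa$, part (i) and the column $p=1$ of Table 1 follow from Theorems 1(b) and 2(a). The other rates equal $\tau_q$ and are attained by Theorem 1(a). It remains to verify (5).

Write $D_t=d_0+\dots+d_t$. Over a run of rounds with a common value $\kappa$, starting from $s=p$, choose $s_t$ as the least integer with
$$\nu(s_t,\kappa+1)\ge\nu(s_{t-1},\kappa+1)-D_t .$$
Then (5) holds and $s_t\ge1$, provided the sum of the $D_t$ over the run is less than $\nu(p,\kappa+1)$.

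In part (ii) that sum is $\binom{q+2}2d$, so the condition holds.

In part (iii), take $\kappa_0=1$ and $s_0=p$. This satisfies (5), because $\nu(p,2)-\nu(p-1,2)=p+1$. Apply the rule above to rounds $1,\dots,q$.

For score payloads, $\kappa=1$ and the condition is $q(q+3)<p+3$. It holds when $p\ge2q^2$.

For Newton payloads, $\kappa=2$ and the condition is $qp+\binom{q+1}2\nu(p,2)<\nu(p,3)$. With $x=p+3$ it reads
$$12q<x\{2x-3q(q+1)\}+4 .$$
When $p\ge2q^2$, the expression in braces is at least $q^2-3q+6\ge4$. The right side is then at least $8q^2+16$, which exceeds $12q$. □
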